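\documentclass{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\divg}{\mathrm{div}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\vL}{\mathbf{L}}
\newcommand{\vh}{\mathbf{h}}

\title{Vector and Matrix Optimal Mass Transport:\\ An Elementary Proof of Existence and Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vector and matrix optimal mass transport (OMT) compare densities that have several components at each point. Ryu, Chen, Li, and Osher used the Fenchel--Rockafellar theorem to show that these problems and their duals have solutions and equal optimal values. In this paper, we prove their result without any duality, separation, or representation theorem. We first observe that any single linear constraint of the primal problem can be met by a flux concentrated at one point, at a cost no greater than the dual value. Next, we choose such fluxes in succession so that each error is orthogonal to the sum of the earlier ones. By the Pythagorean theorem the average error tends to zero, and a limit of the averages is an optimal flux. One argument covers both the vector and matrix problems, with arbitrary norms.
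\end{abstract}

\section{Introduction}
Duality has been central to optimal mass transport (OMT) since the work of Kantorovich \cite{Kan42}. When the cost is a distance, the problem can be posed as the minimization of a flux with prescribed divergence, a formulation due to Beckmann \cite{Bec52}. See \cite{San15} for an account of both.

Chen et al.\ \cite{CGT,CGNT} extended the flux formulation to vector-valued and matrix-valued densities. Ryu, Chen, Li, and Osher \cite{RCLO} made these problems rigorous and proved existence of solutions and strong duality. Their proof applies the Fenchel--Rockafellar theorem in spaces of continuous and differentiable functions. The simplest earlier argument we know is the one Ciosmak \cite[Theorem~3.3]{Cio21} gives for a closely related problem on $\mR^d$. It extends a functional on gradients by the Hahn--Banach theorem and turns the extension into a flux by the Riesz--Markov theorem. In both proofs, the decisive step is an appeal to an abstract existence theorem.

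The contribution of this paper is a proof of the results of \cite{RCLO} in which that step is the Pythagorean theorem in a finite dimensional Euclidean space. We obtain the optimal flux as a limit of averages of point masses. The proof involves no convex conjugates, no extension of functionals, and no dual of a function space.

The averaging device is old. It underlies Blackwell's approachability theorem \cite{Bla56} and Novikoff's perceptron bound \cite{Nov62}. Its closest relative is herding \cite{Wel09,CWS10,BLO12}, which picks points one at a time to match the moments of a given distribution. We use it to show that a distribution with the required moments exists. Representing a flux by a nonnegative measure on positions and directions goes back to Young \cite{You69}. See also \cite{KMS} for an elementary proof, by quadratic penalization, of duality in capacity constrained transport.

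We recall the scalar problem in Section~\ref{sec:scalar}. Sections~\ref{sec:vector} and~\ref{sec:matrix} describe the vector and matrix problems and state the theorems. Section~\ref{sec:proof} contains the proof, and Section~\ref{sec:conclusions} compares it with the earlier ones.

\section{Optimal mass transport}\label{sec:scalar}
Throughout, $\Omega\subset\mR^d$ is compact and convex, and its interior $\Omega^\circ$ is nonempty. For scalar probability densities $\lambda^0,\lambda^1$ on $\Omega$, the classical duality formula is
\[
\min\Big\{\int_\Omega\|du\|\;\Big|\;\divg_x u=\lambda^0-\lambda^1\Big\}
=\max\Big\{\int_\Omega\phi\,(\lambda^1-\lambda^0)\,dx\;\Big|\;\|\nabla_x\phi\|_*\le1\Big\}.
\]
Here $u$ is an $\mR^d$-valued measure with no flux through $\partial\Omega$, and a subscript $*$ marks a dual norm. One usually builds the optimal $u$ by moving mass along the segments of an optimal transport plan \cite[Chapter~4]{San15}. The problems below come with no such plan.

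We use the following notation for a finite dimensional normed space $X$. Write $\cM(\Omega,X)$ for the finite $X$-valued Borel measures on $\Omega$. For $m\in\cM(\Omega,X)$, the total variation $\int_\Omega\|dm\|$ is the supremum of $\sum_i\|m(S_i)\|$ over finite Borel partitions $\{S_i\}$ of $\Omega$. It equals $\int_\Omega\|g\|\,d\sigma$ if $m$ has density $g$ with respect to a nonnegative measure $\sigma$. Write $C^1(\Omega,X)$ for the continuous functions that are differentiable on $\Omega^\circ$ and whose gradients extend continuously to $\Omega$. Members of the Sobolev space $W^{1,\infty}(\Omega,X)$ are identified with their continuous representatives, and bounds on their gradients hold almost everywhere.

\section{Vector optimal mass transport}\label{sec:vector}

\subsection{Gradient and divergence on graphs}
Let $\cG$ be a connected graph with $k$ nodes and $\ell$ edges, where edge $e$ has cost $c_e>0$. Define $\nabla_\cG:\mR^k\to\mR^\ell$ by $(\nabla_\cG a)_e=(a_i-a_j)/c_e$ for $e=\{i,j\}$ with $i<j$, and set $\divg_\cG=-\nabla_\cG^*$. Since $\cG$ is connected, $\ker\nabla_\cG$ is spanned by $(1,\dots,1)$.

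\subsection{Primal and dual problems}
Write $\cP(\Omega,\mR^k)$ for the densities $\lambda:\Omega\to\mR^k_+$ with $\int_\Omega\sum_i\lambda_i\,dx=1$. Fix $\alpha>0$ and arbitrary norms $\|\cdot\|_u$ on $\mR^{k\times d}$ and $\|\cdot\|_w$ on $\mR^\ell$. For $\lambda^0,\lambda^1\in\cP(\Omega,\mR^k)$, let $V(\lambda^0,\lambda^1)$ be the optimal value of
\begin{equation}\label{vp}
\begin{array}{ll}
\text{minimize}&\int_\Omega\|du\|_u+\alpha\int_\Omega\|dw\|_w\\[2pt]
\text{subject to}&\divg_x u+\divg_\cG w=\lambda^0-\lambda^1,\quad u\text{ has zero flux through }\partial\Omega,
\end{array}
\end{equation}
over $u\in\cM(\Omega,\mR^{k\times d})$ and $w\in\cM(\Omega,\mR^\ell)$. The constraints have the weak meaning recalled in Section~\ref{ss:bc}. The dual problem, over $\phi\in W^{1,\infty}(\Omega,\mR^k)$, is
\begin{equation}\label{vd}
\begin{array}{ll}
\text{maximize}&\int_\Omega\langle\phi,\lambda^1-\lambda^0\rangle\,dx\\[2pt]
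\text{subject to}&\|\nabla_x\phi\|_{u*}\le1,\quad\|\nabla_\cG\phi\|_{w*}\le\alpha\quad\text{on }\Omega.
\end{array}
\end{equation}

\subsection{Theoretical properties}
Theorems~\ref{thm:v}--\ref{thm:mm} are the results of \cite{RCLO}, with the same numbering.

\begin{theorem}\label{thm:v}
The minimum in \eqref{vp} and the maximum in \eqref{vd} are attained, and they are equal.
\end{theorem}

\begin{theorem}\label{thm:vm}
The function $V$ is finite and is a metric on $\cP(\Omega,\mR^k)$.
\end{theorem}

\section{Matrix optimal mass transport}\label{sec:matrix}

\subsection{Quantum gradient and divergence}
Let $\cH$ and $\cS$ be the real vector spaces of Hermitian and skew-Hermitian $k\times k$ matrices, with inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(XY^*)$. Given $L_1,\dots,L_\ell\in\cH$, define $\nabla_\vL:\cH\to\cS^\ell$ by $\nabla_\vL X=(L_sX-XL_s)_{s=1}^\ell$, and set $\divg_\vL=-\nabla_\vL^*$. As in \cite{RCLO}, assume that $\ker\nabla_\vL$ is spanned by the identity matrix.

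\subsection{Primal and dual problems}
Write $\cP(\Omega,\cH_+)$ for the positive semidefinite densities $\Lambda:\Omega\to\cH$ with $\int_\Omega\operatorname{tr}\Lambda\,dx=1$. Fix $\alpha>0$ and arbitrary norms $\|\cdot\|_u$ on $\cH^d$ and $\|\cdot\|_w$ on $\cS^\ell$. For $\Lambda^0,\Lambda^1\in\cP(\Omega,\cH_+)$, let $M(\Lambda^0,\Lambda^1)$ be the optimal value of
\begin{equation}\label{mp}
\begin{array}{ll}
\text{minimize}&\int_\Omega\|dU\|_u+\alpha\int_\Omega\|dW\|_w\\[2pt]
\text{subject to}&\divg_x U+\divg_\vL W=\Lambda^0-\Lambda^1,\quad U\text{ has zero flux through }\partial\Omega,
\end{array}
\end{equation}
over $U\in\cM(\Omega,\cH^d)$ and $W\in\cM(\Omega,\cS^\ell)$. The dual problem, over $\Phi\in W^{1,\infty}(\Omega,\cH)$, is
\begin{equation}\label{md}
\begin{array}{ll}
\text{maximize}&\int_\Omega\langle\Phi,\Lambda^1-\Lambda^0\rangle\,dx\\[2pt]
\text{subject to}&\|\nabla_x\Phi\|_{u*}\le1,\quad\|\nabla_\vL\Phi\|_{w*}\le\alpha\quad\text{on }\Omega.
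\end{array}
\end{equation}

\subsection{Theoretical properties}
\begin{theorem}\label{thm:m}
The minimum in \eqref{mp} and the maximum in \eqref{md} are attained, and they are equal.
\end{theorem}

\begin{theorem}\label{thm:mm}
The function $M$ is finite and is a metric on $\cP(\Omega,\cH_+)$.
\end{theorem}

\section{Duality proof}\label{sec:proof}
We prove the four theorems together. Besides basic measure theory and mollification, we use the following textbook facts. In them, $Z$ is a nonempty compact subset of a finite dimensional Euclidean space, and $C(Z)$ is the space of real continuous functions on $Z$ with the uniform norm.
\begin{itemize}
\item \emph{Weierstrass.} Polynomials are dense in $C(Z)$. Hence $C(Z)$ and all its subsets are separable.
\item \emph{Helly.} Every sequence of Borel probability measures $\mu_r$ on $Z$ has a subsequence that converges weakly to a Borel probability measure $\mu$ on $Z$, i.e., along which $\int h\,d\mu_r\to\int h\,d\mu$ for all $h\in C(Z)$ \cite[Section~29]{Bil95}.
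\item \emph{Arzel\`a--Ascoli.} A sequence of functions $Z\to\mR^n$ that has a common Lipschitz constant and is bounded at one point has a uniformly convergent subsequence.
\item Since $\Omega$ is convex, $W^{1,\infty}(\Omega,\mR^n)$ consists of the Lipschitz functions, and a bound on the gradient gives a bound on the Lipschitz constant \cite[Section~9.1]{Bre11}.
\end{itemize}

\subsection{Spaces and operators}
Let $(E,G,A,f)$ stand for
\[
(\mR^k,\ \mR^\ell,\ \nabla_\cG,\ \lambda^1-\lambda^0)\qquad\text{or}\qquad(\cH,\ \cS^\ell,\ \nabla_\vL,\ \Lambda^1-\Lambda^0).
\]
Give $F=E^d\times G$ the norm $\|(p,q)\|=\|p\|_u+\alpha\|q\|_w$. Its dual norm is $\|(p,q)\|_*=\max\{\|p\|_{u*},\|q\|_{w*}/\alpha\}$. For $\phi:\Omega\to E$, write
\[
D\phi=(\nabla_x\phi,A\phi),\qquad J(\phi)=\int_\Omega\langle\phi,f\rangle\,dx.
\]
The two densities have the same mass, so $J(c)=0$ for every constant $c\in\ker A$. The value of the dual problem is
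\[
v=\sup_{\phi\in K}J(\phi),\qquad K=\{\phi\in W^{1,\infty}(\Omega,E)\mid\|D\phi\|_*\le1\text{ a.e.}\},
\]
and $v\ge0$ because $0\in K$.

\subsection{Zero-flux boundary condition}\label{ss:bc}
Following \cite[Section~5.4]{RCLO}, a measure $u$ has zero flux through $\partial\Omega$ and divergence $g\in\cM(\Omega,E)$ if $\int_\Omega\langle\nabla_x\phi,du\rangle=-\int_\Omega\langle\phi,dg\rangle$ for all $\phi\in C^1(\Omega,E)$. The primal problem requires this with $g=A^*w-f\,dx$. In terms of $m=(u,w)\in\cM(\Omega,F)$, it therefore asks us to minimize $\int_\Omega\|dm\|$ subject to
\begin{equation}\label{constraint}
\int_\Omega\langle D\phi,dm\rangle=J(\phi)\qquad\text{for all }\phi\in C^1(\Omega,E).
\end{equation}

\subsection{Dual solution and weak duality}
These two steps use standard arguments, which we include in full.

\begin{lemma}\label{lem:dual}
The supremum $v$ is attained. In particular, $v<\infty$.
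\end{lemma}
\begin{proof}
Fix $x_0\in\Omega$ and take $\phi_n\in K$ with $J(\phi_n)\to v$. Subtracting a constant in $\ker A$ changes neither $D\phi_n$ nor $J(\phi_n)$, so we may assume $\phi_n(x_0)\perp\ker A$. Then $\phi_n(x_0)$ is bounded, because $A\phi_n(x_0)$ is. By Arzel\`a--Ascoli, we may assume that $\phi_n$ converges uniformly to a Lipschitz function $\phi$, and then $J(\phi)=v$. For each probability density $\eta\in C_c^\infty(\Omega^\circ)$, integration by parts gives $\|\int\eta\,D\phi\,dx\|_*=\lim_n\|\int\eta\,D\phi_n\,dx\|_*\le1$. Letting $\eta$ run through mollifiers shows that $\phi\in K$.
\end{proof}

\begin{lemma}\label{lem:weak}
If $m$ satisfies \eqref{constraint}, then $\int_\Omega\|dm\|\ge v$.
\end{lemma}
\begin{proof}
Let $\phi\in K$, and fix a probability density $\eta\in C_c^\infty(\Omega^\circ)$. For $0<t<1$ and $x\in\Omega$, set
\[
\phi_t(x)=\int_\Omega\phi\big((1-t)x+ty\big)\,\eta(y)\,dy.
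\]
By convexity, $(1-t)\Omega+t\operatorname{supp}\eta$ is a compact subset of $\Omega^\circ$. So $\phi_t$, a mollification of $\phi$ evaluated at $(1-t)x$, belongs to $C^1(\Omega,E)$. The values of $\nabla_x\phi_t$ and $A\phi_t$ are averages of $(1-t)\nabla_x\phi$ and $A\phi$, so $\|D\phi_t\|_*\le1$ everywhere on $\Omega$. Hence $J(\phi_t)=\int_\Omega\langle D\phi_t,dm\rangle\le\int_\Omega\|dm\|$. As $t\to0$, we have $\phi_t\to\phi$ uniformly, and so $J(\phi)\le\int_\Omega\|dm\|$.
\end{proof}

\subsection{Averaging}
The next lemma lets us treat the constraints \eqref{constraint} one at a time. Its statement is classical, and its proof is the averaging device credited in the introduction.

\begin{lemma}\label{lem:avg}
Let $H$ be a linear subspace of $C(Z)$ in which every function has a zero. Then there is a probability measure $\mu$ on $Z$ with $\int h\,d\mu=0$ for all $h\in H$.
\end{lemma}
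\begin{proof}
Let $h_1,h_2,\dots$ be dense in $H$. Fix $r\ge1$ and write $\vh=(h_1,\dots,h_r):Z\to\mR^r$. For every $s\in\mR^r$, the function $\langle s,\vh\rangle$ lies in $H$ and so has a zero. We can therefore choose $z_1,z_2,\dots\in Z$ in turn so that $\vh(z_n)$ is orthogonal to $\vh(z_1)+\dots+\vh(z_{n-1})$. By the Pythagorean theorem,
\[
\Big\|\frac1n\sum_{i=1}^n\vh(z_i)\Big\|_2^2=\frac1{n^2}\sum_{i=1}^n\|\vh(z_i)\|_2^2\le\frac1n\max_Z\|\vh\|_2^2 .
\]
For $n$ large enough, $\mu_r=\frac1n\sum_{i=1}^n\delta_{z_i}$ thus satisfies $|\int h_j\,d\mu_r|\le1/r$ for $j=1,\dots,r$. By Helly's theorem, a subsequence of $(\mu_r)$ has a weak limit $\mu$. Then $\int h_j\,d\mu=0$ for all $j$, and the claim follows by density.
\end{proof}

\subsection{Duality}\label{ss:duality}
\begin{proof}[Proof of Theorems~\ref{thm:v} and~\ref{thm:m}]
By Lemmas~\ref{lem:dual} and~\ref{lem:weak}, it remains to find $m$ satisfying \eqref{constraint} with $\int_\Omega\|dm\|\le v$. Let $B=\{b\in F\mid\|b\|\le v\}$ and $Z=\Omega\times B$. For $\phi\in C^1(\Omega,E)$, define $h_\phi\in C(Z)$ by
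\[
h_\phi(x,b)=\langle D\phi(x),b\rangle-J(\phi).
\]
This is the error of the point flux $b\,\delta_x$ in \eqref{constraint}, and it is linear in $\phi$.

Every $h_\phi$ has a zero. Indeed, let $\|D\phi\|_*$ attain its maximum $a$ at $x\in\Omega$. For all $c>a$ we have $\pm\phi/c\in K$, so
\begin{equation}\label{bound}
|J(\phi)|\le va.
\end{equation}
As $b$ ranges over $B$, the number $\langle D\phi(x),b\rangle$ takes every value in $[-va,va]$, including $J(\phi)$.

Lemma~\ref{lem:avg} now gives a probability measure $\mu$ on $Z$ with $\int h_\phi\,d\mu=0$ for all $\phi\in C^1(\Omega,E)$. Define $m(S)=\int_{S\times B}b\,d\mu(x,b)$ for Borel sets $S\subset\Omega$. Then
\[
\int_\Omega\langle D\phi,dm\rangle=\int_Z\langle D\phi(x),b\rangle\,d\mu=J(\phi),
\qquad
\int_\Omega\|dm\|\le\int_Z\|b\|\,d\mu\le v.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:vm} and~\ref{thm:mm}]
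The distance equals $v=\max_{\phi\in K}\int_\Omega\langle\phi,f\rangle\,dx$, which is finite and nonnegative and vanishes when $f=0$. It is even in $f$ because $K=-K$, and subadditive in $f$ because it is a maximum of linear functions. This gives symmetry and the triangle inequality. If $v=0$, the optimal flux is $m=0$. Then \eqref{constraint} shows that $J$ vanishes on all $E$-valued polynomials, so $f=0$ almost everywhere.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
We have proved existence and strong duality for vector and matrix-OMT by averaging point fluxes. The proof does not need the piecewise smooth boundary assumed in \cite{RCLO}. It also applies unchanged to any linear map $A$ between finite dimensional Euclidean spaces and any $f\in\cM(\Omega,E)$ with $f(\Omega)\perp\ker A$.

The following table lists the tool used for each part of the theorem.
\begin{center}
\begin{tabular}{|l|l|l|l|}
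\hline
&Ryu et al.\ \cite{RCLO}&Method of \cite{Cio21}&This paper\\
\hline
No duality gap&Fenchel--Rockafellar&Hahn--Banach&Pythagoras in $\mR^r$\\
The flux is a measure&vector Riesz--Markov&vector Riesz--Markov&Helly\\
Dual solution&Arzel\`a--Ascoli&Arzel\`a--Ascoli&Arzel\`a--Ascoli\\
\hline
\end{tabular}
\end{center}
All three routes to Theorems~\ref{thm:v} and~\ref{thm:m} need Lemmas~\ref{lem:dual} and~\ref{lem:weak}. In \cite{RCLO}, the finiteness of the dual value and the equivalence of the $C^1$ and $W^{1,\infty}$ dual problems are stated without proof, and these lemmas supply the details.

Compared with the method of \cite{Cio21}, the saving is in machinery and not in printed lines. A reader who takes for granted the Hahn--Banach theorem and the isometry $C(\Omega,F)^*=\cM(\Omega,F)$ can go directly from \eqref{bound} to a flux. Here that step is proved in a few lines, and the only theorems it cites are those of Weierstrass and Helly. Neither involves convexity or duality, and Helly's theorem follows from a diagonal argument on distribution functions.

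\end{document}
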